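# Experiment-Constrained D-Optimal Designs from Linear Optimization: A Volume Law and Guarantees for Integral Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiment-constrained D-optimal design, each run sets $d$ factors to one of $L$ levels subject to linear side constraints, so the candidate set can be exponentially large. The existing method searches it by solving a nonconvex pricing problem. We show that for broad classes of constraints, linear optimization suffices. For an identifiable full first-order model, we prove that the optimal normalized determinant is at least $(2\pi e)^{-d}$ times the volume of the convex hull of the experiments. A randomized polynomial-time algorithm essentially attains this bound using a linear optimization oracle. Conversely, if the constraints define an integral polytope and their slacks are at most $w$, the determinant is at most $(w/2)^d$ times the volume. The algorithm then has D-efficiency $(1-\epsilon)/(\pi e w)$, although pricing is NP-hard to approximate within any constant already for $w=1$. Its efficiency is $\Omega(1/(L\log^2 d))$ for every totally unimodular constraint matrix and $\Omega(1/L)$ for network matrices. When the region is a $0/1$ polytope, any constant guarantee extends to the full model of any fixed order $\ell$ on a grid with at least $\ell+1$ levels. Rounding to any number of runs that is at least the number of parameters costs a factor of at most $e$.

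## 1. Introduction.

Optimal experimental design asks which experiments to run in order to estimate the parameters of a regression model as accurately as possible. The D-criterion measures accuracy by the determinant of the information matrix. We study the version formulated by Pillai, Ponte, Fampa, Lee, Singh and Xie [19], in which the experiments are described by constraints and cannot be listed.

There are $d$ factors with $L\ge2$ levels each. For an integer matrix $A$ and an integer vector $b$, the allowable experiments are
$$\mathcal Y:=\{x\in\{0,\dots,L-1\}^d: Ax\le b\}.$$
A model is a list of $p$ monomials, and $\mathbf p(x)$ is the vector of their values at $x$. The *full $\ell$-th order model* has all $\binom{d+\ell}{\ell}$ monomials of degree at most $\ell$. Given a budget of $k\ge p$ runs, the problem is
$$\max\Big\{\log\det\Big(\sum_{i=1}^k\mathbf p(x^i)\mathbf p(x^i)^{\mathsf T}\Big): x^1,\dots,x^k\in\mathcal Y\Big\}.\tag{ECD-Opt}$$

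Its continuous relaxation maximizes the determinant of $M(\mu):=\mathbb E_\mu\,\mathbf p(x)\mathbf p(x)^{\mathsf T}$ over probability measures $\mu$ on $\mathcal Y$. We write
$$\operatorname{eff}(\mu):=\big(\det M(\mu)/\max_{\mu'}\det M(\mu')\big)^{1/p}.$$
The efficiency of a $k$-run design is that of its empirical measure. All our guarantees are therefore relative to the relaxation, and hence also hold relative to the optimum of (ECD-Opt).

For the full first-order model, $\det M(\mu)$ equals the determinant of the covariance matrix $\Sigma(\mu)$ of $x$. We put
$$D:=\max_\mu\det\Sigma(\mu),\qquad P:=\operatorname{conv}\mathcal Y,\qquad Q:=\{x\in[0,L-1]^d:Ax\le b\}.$$
**We assume throughout that this model is identifiable, that is, $P$ is full-dimensional.**

When $\mathcal Y$ is an explicit list, the relaxation can be solved efficiently [10]. Efficiency arbitrarily close to $1/e$ is then attainable for every $k\ge p$ [17, 26], and local search is near-optimal for $k\gg p$ [14]. For implicit $\mathcal Y$, the algorithms of [19, 20] repeatedly solve the *pricing problem*
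$$\max_{x\in\mathcal Y}\ \mathbf p(x)^{\mathsf T}G\,\mathbf p(x),\qquad G\succeq0.\tag{Sub}$$
The analysis in [19] turns an approximation algorithm for (Sub) into one for (ECD-Opt). Combined with Nesterov's theorem [16], it gives a polynomial-time guarantee for the first-order model with no side constraints.

Other known results are weak in high dimension or need special structure. With a linear optimization oracle, barycentric spanners [1] give first-order efficiency $\Omega(1/d)$. For centrally symmetric polytopes with $m$ facets, semidefinite programming approximates convex quadratic maximization within $O(\log m)$ [15]. Permutation-invariant regions can be treated explicitly [5]. The moment hierarchy of [3] handles polynomial models on general regions, but its size grows quickly with its level. We know of no published constant-factor guarantee covering, for example, all precedence constraints or all flow constraints.

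### 1.1. Our results and contributions.

**A volume law.** Write the constraints of $Q$, including the bounds on the factors, as $a_i^{\mathsf T}x\le b_i$ with $a_i\ne0$. Let
$$r_i:=\max_{x\in\mathcal Y}\,(b_i-a_i^{\mathsf T}x),$$
and let the *slack range* $w$ be the geometric mean of the $d$ largest $r_i$. In particular, $1\le w\le\max_i r_i$.

**Theorem 1.** *For all integer side constraints,*
$$(2\pi e)^{-d}\operatorname{vol}(P)\ \le\ D\ \le\ (w/2)^d\operatorname{vol}(Q).$$

Under a dilation, $D$ scales like the square of the volume. The first power appears in Theorem 1 because of integrality. The lower bound uses that the experiments are integer vectors, and the upper bound uses that the constraint normals are. For the cube, $D=((L-1)/4)^d\operatorname{vol}(P)$, so both bounds are tight up to the constant in the base.

**Column generation without pricing.** The lower bound can be attained algorithmically. A *$\rho$-oracle* takes $c\in\mathbb Q^d$ and returns $u,v\in\mathcal Y$ with
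$$c^{\mathsf T}(u-v)\ge\frac1\rho\max_{x,x'\in\mathcal Y}c^{\mathsf T}(x-x').$$
Two exact linear optimizations give $\rho=1$.

**Theorem 2.** *Given a $\rho$-oracle and $\epsilon,\delta\in(0,1)$, Algorithm 1 returns a measure $\mu$ on $\mathcal Y$ that, with probability at least $1-\delta$, satisfies*
$$\det\Sigma(\mu)\ge\Big(\frac{1-\epsilon}{2\pi e\rho}\Big)^d\operatorname{vol}(P).$$
*Its running time and number of oracle calls are polynomial in $d$, $\log L$, $1/\epsilon$ and $\log(1/\delta)$.*

Rounding to $k$ runs multiplies the efficiency by at least
$$\beta:=\Big(\frac{k!}{(k-p)!\,k^p}\Big)^{1/p}\ge\max\Big\{\frac1e,\ \frac{k-p+1}{k}\Big\}.$$

**Corollary 1.** *For the full first-order model and every $k\ge p$, a $\rho$-oracle suffices to compute, in polynomial time and with probability at least $1-\delta$, a $k$-run design of efficiency at least*
$$\beta\cdot\frac{1-\epsilon}{\pi e\,\rho\,w}\cdot\Big(\frac{\operatorname{vol}P}{\operatorname{vol}Q}\Big)^{1/d}.$$

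The last factor compares the formulation with its integer hull by volume, in the spirit of Lee and Morris [12]. It equals $1$ when $Q$ is integral. The algorithm does not read $A$, so the bound holds for the best description of $\mathcal Y$. In each of the following cases $\rho=1$ in polynomial time, and the efficiency is at least $\beta(1-\epsilon)/(\pi e(L-1))$.

1. *Precedence constraints* $x_i\le x_j$.
2. *Totally unimodular equations.* These include assignments, paths, flow conservation and categorical factors. As usual, we first solve the equations that hold on $\mathcal Y$ for some of the factors and drop those factors from the model. Every remaining slack has the form $x_j$ or $L-1-x_j$.
3. *Forbidden pairs* of two-level factors that form a perfect graph. Here $Q$ is given by the clique inequalities, and the oracle by [6].

More generally, $w=1$ for every compressed lattice polytope [29], whatever its number of facets. None of this follows from a general approximation algorithm for (Sub): Proposition 1 shows that (Sub) has no constant-factor approximation even when $w=1$, unless P = NP.

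**Totally unimodular constraints.** Totally unimodular *inequalities* can have slack range of order $dL$. A second argument handles all of them.

**Theorem 3.** *Let $A$ be totally unimodular, and let $K:=15(1+\ln 2d)$. If $A$ is a network matrix, let $K:=2$ instead. Then*
$$D\le\big(8e^2K^2(L-1)\big)^d\operatorname{vol}(P).$$
*Hence, for the full first-order model and every $k\ge p$, Algorithm 1 with linear programming as its oracle yields, with probability at least $1-\delta$, a $k$-run design of efficiency at least*
$$\frac{\beta(1-\epsilon)}{16\pi e^3K^2(L-1)}.$$

Network matrices include cardinality bounds on the sets of two laminar families.

**Higher-order models.** For an $\ell$-th order model, (Sub) has degree $2\ell$. The conclusion of [19] asks for an approximation of (Sub) in order to obtain second-order guarantees. When there are enough levels, we obtain such guarantees directly.

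**Theorem 4.** *Fix $\ell$, and let $n:=\binom{d+\ell}{\ell}$ and $c_\ell:=\ell!/\big(2(2\ell^2)^{2\ell}\big)$. Let $\mu$ be a measure on $\mathcal Y$ with first-order efficiency $\eta>0$, and let $N\ge\ell$ be an integer. In polynomial time one can compute a measure on $NP\cap\mathbb Z^d$ with the following property. For every model consisting of $p$ monomials of degree at most $\ell$, its efficiency on $NP\cap\mathbb Z^d$ is at least $(c_\ell\,\eta^\ell)^{n/p}$.*

**Corollary 2.** *Let $\{x\in[0,1]^d:Ax\le b\}$ be a full-dimensional integral polytope over which linear optimization takes polynomial time. Fix $\ell$, let $L\ge\ell+1$, and let the experiments be*
$$\{x\in\{0,\dots,L-1\}^d:Ax\le(L-1)b\}.$$
*Consider the full $\ell$-th order model, or a submodel containing a fixed positive fraction of its monomials. For every $k\ge p$, a randomized polynomial-time algorithm finds a $k$-run design whose efficiency is*

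- *at least a positive constant, if the two-level system has $w=O(1)$ or $A$ is a network matrix;*
- *at least $1/\operatorname{polylog}(d)$, if $A$ is totally unimodular.*

*These bounds do not depend on $L$ or $k$.*

### 1.2. Organization.

Section 2 describes the algorithm. Section 3 proves the first-order results and the hardness of pricing. Section 4 treats higher-order models, and Section 5 lists what remains open.

## 2. Column generation algorithm for D-optimal design.

Consider the first-order model and a measure $\mu$ with mean $q$ and covariance $\Sigma\succ0$. Write $\langle y,z\rangle:=y^{\mathsf T}\Sigma^{-1}z$ and $\|y\|^2:=\langle y,y\rangle$.

Moving mass $\tau$ to an experiment $v$ gives the measure $\mu':=(1-\tau)\mu+\tau\delta_v$. Its covariance is $(1-\tau)\big(\Sigma+\tau(v-q)(v-q)^{\mathsf T}\big)$, so
$$\det\Sigma(\mu')=(1-\tau)^d\big(1+\tau\|v-q\|^2\big)\det\Sigma.\tag{1}$$
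Letting $\tau\to0$ gives the Kiefer–Wolfowitz condition [11]: if $\mu$ is optimal, then
$$\|x-q\|^2\le d\quad\text{for all }x\in P.\tag{2}$$

Let $\zeta:=1/\lceil3/\epsilon\rceil$. We call $v\in\mathcal Y$ *improving* if $\|v-q\|^2>(1+\zeta)d$. The outer loop is the classical vertex-direction method (see [10]). Its parameter $t$ is chosen in Section 3.2.

> **Algorithm 1.**
> 1. Let $\mu$ be uniform on $d+1$ affinely independent experiments.
> 2. Run Algorithm 2 up to $t$ times. If every run fails, return $\mu$.
> 3. Otherwise let $v$ be the improving experiment found. Replace $\mu$ by $(1-\tau)\mu+\tau\delta_v$ with $\tau:=\zeta/(8d)$, and go to Step 2.

For Step 1, repeatedly call the oracle on a nonzero vector orthogonal to the affine hull of the points found so far. At least one of the two returned points lies outside that hull.

### 2.1. Finding a column by linear optimization.

We do not try to maximize $\|v-q\|^2$. Instead, we take a random coset of $\mathbb Z^d$ and shorten a representative of it, using differences of experiments supplied by the oracle. While $\det\Sigma$ is too small, a typical coset has no representative at which this process can stop, so the oracle must eventually return an improving experiment.

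The shortening step is that of the iterative slicer of Sommer, Feder and Shalvi [27]. Random cosets are used as witnesses for the covering radius in [7].

> **Algorithm 2.**
> 1. If a support point of $\mu$ is improving, return it.
> 2. Let $R:=\lceil(L/\zeta)\sum_{i,j}|(\Sigma^{-1})_{ij}|\rceil$. Draw $y^0$ uniformly from $\{0,\frac1R,\dots,\frac{R-1}R\}^d$.
> 3. Choose linearly independent differences $g^1,\dots,g^d$ of support points. Write $y^0=\sum_i\lambda_ig^i$ and set $y:=\sum_i(\lambda_i-\lfloor\lambda_i+\frac12\rfloor)g^i$.
> 4. Call the oracle on $c=\Sigma^{-1}y$ to obtain $u,v$. If one of them is improving, return it.
> 5. If $\langle y,u-v\rangle\le2(1+2\zeta)d$, report failure. Otherwise replace $y$ by $y-(u-v)$ and go to Step 4.

### 2.2. Rounding to $k$ runs.

For any model, we use the following result of Nikolov [17] (for $k=p$) and Singh and Xie [26].

**Lemma 1.** *Given an explicitly listed measure $\mu$ and $k\ge p$, one can find a $k$-run design of efficiency at least $\beta\operatorname{eff}(\mu)$ in time polynomial in $k$ and the size of the input.*

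The design is obtained from $k$ independent draws from $\mu$, whose information matrix has expected determinant $\frac{k!}{(k-p)!}\det M(\mu)$. The draws are derandomized by conditional expectations.

## 3. Theoretical results for the first-order model.

### 3.1. Volume and the continuous relaxation.

For $G\succ0$, let
$$V(G):=\{y\in\mathbb R^d:\ 2y^{\mathsf T}Ga\le a^{\mathsf T}Ga\ \text{ for all }a\in\mathbb Z^d\}$$
be the Voronoi cell of $\mathbb Z^d$ in the metric $G$. Its integer translates tile $\mathbb R^d$, so $\operatorname{vol}V(G)=1$ for every $G$. Each half of Theorem 1 places such a cell inside a convex body. Voronoi cells and their polars were related to $0/1$ polytopes in [24], for the different purpose of bounding extension complexity.

Given $\Sigma\succ0$, define the seminorm
$$h(y):=\max_{x,x'\in\mathcal Y}\langle y,x-x'\rangle.$$

**Lemma 2.** *For every $\lambda>0$,*
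$$\operatorname{vol}\{y:h(y)\le2\lambda d\}\le\frac{(2\pi e\lambda)^d\det\Sigma}{\pi d\,\operatorname{vol}(P)}.$$

*Proof.* Let $C:=(P-P)/2$, with polar $C^\circ$. The set in question is $\lambda d\,\Sigma\,C^\circ$.

The body $C$ is symmetric about the origin. Hence the Blaschke–Santaló inequality gives $\operatorname{vol}(C)\operatorname{vol}(C^\circ)\le\omega_d^2$, where $\omega_d$ is the volume of the unit ball. The Brunn–Minkowski inequality gives $\operatorname{vol}(C)\ge\operatorname{vol}(P)$. (See [22] for both.) Finally, Stirling's bound gives $\omega_d^2\le(2\pi e/d)^d/(\pi d)$. ◇

*Proof of Theorem 1.* Let $\mu$ be optimal, with mean $q$ and covariance $\Sigma$.

We start with the lower bound. For $x,x'\in\mathcal Y$, the vector $x-x'$ is integral, and $\|x-x'\|^2\le4d$ by (2). So every $y\in V(\Sigma^{-1})$ satisfies
$$\langle y,x-x'\rangle\le\tfrac12\|x-x'\|^2\le2d.$$
Thus $V(\Sigma^{-1})\subseteq\{y:h(y)\le2d\}$. Lemma 2 with $\lambda=1$ gives $1\le(2\pi e)^dD/\operatorname{vol}(P)$.

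We turn to the upper bound. Let $s_i:=b_i-a_i^{\mathsf T}q$. Under $\mu$, the slack of constraint $i$ lies in $[0,r_i]$ and has mean $s_i$. Its variance therefore satisfies
$$a_i^{\mathsf T}\Sigma a_i\le r_is_i.\tag{3}$$
Order the constraints so that $r_1\ge r_2\ge\cdots$. Set $\Gamma_0:=\Sigma/r_d$, and for $i=1,\dots,d$ set
$$\Gamma_i:=\Gamma_{i-1}-\Big(1-\frac{r_d}{r_i}\Big)\frac{\Gamma_{i-1}a_ia_i^{\mathsf T}\Gamma_{i-1}}{a_i^{\mathsf T}\Gamma_{i-1}a_i}.$$
Then $0\prec\Gamma_i\preceq\Gamma_{i-1}$. Step $i$ multiplies both the determinant and the value of the quadratic form at $a_i$ by $r_d/r_i$. Hence $\Gamma:=\Gamma_d$ satisfies
$$\det\Gamma=\frac{D}{r_1\cdots r_d}=\frac D{w^d},\qquad a_i^{\mathsf T}\Gamma a_i\le\frac{a_i^{\mathsf T}\Sigma a_i}{\max\{r_i,r_d\}}\le s_i\quad\text{for every }i,$$
where the last inequality is (3).

Since $a_i$ is integral, every $y\in V(\Gamma)$ satisfies
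$$a_i^{\mathsf T}(q+2\Gamma y)\le a_i^{\mathsf T}q+a_i^{\mathsf T}\Gamma a_i\le b_i.$$
So $q+2\Gamma V(\Gamma)\subseteq Q$. Taking volumes gives $\operatorname{vol}(Q)\ge2^d\det\Gamma=(2/w)^dD$. □

As an example, take precedence constraints with $L=2$. Then $d!\operatorname{vol}(P)$ is the number of linear extensions of the partial order [28]. Theorem 1 says that this number determines the D-optimal value up to a factor $(\pi e)^d$.

### 3.2. Analysis of the algorithm.

*Proof of Theorem 2.* We first analyze a single search for a column.

**Lemma 3.** *Algorithm 2 makes at most $d^2/(2\zeta)+1$ oracle calls. If*
$$\det\Sigma<\big(2\pi e\rho(1+3\zeta)\big)^{-d}\operatorname{vol}(P),$$
*then it fails with probability less than $1/2$.*

*Proof.* Two experiments that are not improving are at squared distance at most $4(1+\zeta)d\le8d$. Hence, after Step 3,
$$\|y\|\le\tfrac12\sum_i\|g^i\|\le d\sqrt{2d}.$$
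Each update in Step 5 decreases $\|y\|^2$ by
$$2\langle y,u-v\rangle-\|u-v\|^2>4(1+2\zeta)d-4(1+\zeta)d=4\zeta d.$$
So there are at most $2d^3/(4\zeta d)$ updates, which proves the first claim.

Throughout the algorithm, $y\in y^0+\mathbb Z^d$. If it fails, the guarantee of the oracle gives $h(y)\le2\rho(1+2\zeta)d$. By the choice of $R$, we have $h(z)\le\zeta$ for all $z\in[0,1/R)^d$. Failure therefore implies
$$y^0+[0,1/R)^d\subseteq W+\mathbb Z^d,\qquad\text{where } W:=\{y:h(y)\le2\rho(1+3\zeta)d\}.$$
As $y^0$ ranges over the grid, the cubes on the left partition $[0,1)^d$ into parts of equal volume. So the probability of failure is at most
$$\operatorname{vol}\big((W+\mathbb Z^d)\cap[0,1)^d\big)\le\operatorname{vol}(W).$$
By Lemma 2 and the hypothesis on $\det\Sigma$, this is less than $1/(\pi d)<1/2$. ◇

Next we bound the number of updates of $\mu$. We use (1) together with $\ln(1-\tau)\ge-\tau-\tau^2$ and $\ln(1+s)\ge s-s^2/2$. Each update increases $\ln\det\Sigma$ by at least
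$$-d\tau-d\tau^2+(1+\zeta)d\tau-2d^2\tau^2\ \ge\ \zeta d\tau-3d^2\tau^2\ =\ \frac{5\zeta^2}{64}.$$
The initial points are integral and affinely independent, so initially $\det\Sigma\ge(d+1)^{-(d+1)}$. At all times $\det\Sigma\le L^{2d}$. Hence the number of updates is at most an explicit $T=O(\zeta^{-2}d\log(dL))$.

Take $t:=\lceil\log_2((T+1)/\delta)\rceil$. By Lemma 3 and a union bound, the probability of stopping at a measure that satisfies the hypothesis of the lemma is at most $(T+1)2^{-t}\le\delta$. Since $(1+3\zeta)^{-1}\ge1-\epsilon$, the claimed bound follows.

It remains to check the sizes of the numbers. The weights of $\mu$ have common denominator $(d+1)(8d/\zeta)^T$. The vector $y$ lies in $\frac1R\mathbb Z^d$ and satisfies $\|y\|^2\le2d^3$. So all numbers have polynomial encoding length. □

*Proof of Corollary 1.* Let
$$\eta:=\frac{1-\epsilon}{\pi e\rho w}\Big(\frac{\operatorname{vol}P}{\operatorname{vol}Q}\Big)^{1/d}\le1.$$
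Theorems 1 and 2 give $\det\Sigma(\mu)\ge\eta^dD$. Hence $\operatorname{eff}(\mu)\ge\eta^{d/(d+1)}\ge\eta$, and Lemma 1 completes the proof. □

### 3.3. Totally unimodular constraints.

We use standard facts on total unimodularity [23, Chapter 19] and on matroids [18]. The *nullity* of a matroid is its number of elements minus its rank. We need Seymour's decomposition theorem [25] (see also [18, Chapter 13]) in the following form.

> A regular matroid with ground set $E$ and rank function $\operatorname{rk}$ is graphic, is cographic, is isomorphic to $R_{10}$, or has a partition $(E_1,E_2)$ such that, for some $j\in\{0,1,2\}$,
> $$\operatorname{rk}E_1+\operatorname{rk}E_2-\operatorname{rk}E\le j\quad\text{and}\quad|E_1|,|E_2|\ge2^j.$$

The next lemma says that regular matroids of large nullity have short circuits. Bounds of this kind are known for graphs [2], and have been derived from Seymour's theorem in [8, 9]. We prove the version that we use.

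**Lemma 4.** *A regular matroid with $n\le n_0$ elements and nullity $m\ge1$ has a circuit of size at most $15(1+\ln n_0)\,n/(m+2)$. If it is cographic, it has a circuit of size at most $2n/(m+1)$.*

*Proof.* In the cographic case, the circuits are the minimal cuts of a graph with $n$ edges and rank $m$. At least $m+1$ vertices are incident with non-loop edges. One of them is incident with at most $2n/(m+1)$ such edges, and these edges contain a minimal cut.

In the graphic case, let $\theta:=m/(2n)$. Grow a ball around a vertex until the number of edges leaving it is at most $\theta$ times the number of edges inside it. Cut the leaving edges, set the ball aside, and repeat in the remaining graph. From radius one onward, each growth step multiplies the number of inner edges by more than $1+\theta$. So every radius is at most
$$1+\frac{\ln n}{\ln(1+\theta)}\le1+2.5\,\frac nm\ln n.$$
At most $\theta n<m$ edges are cut, so some ball contains a cycle. That ball then contains a cycle of length at most $3+5(n/m)\ln n\le5(1+\ln n)n/m$.

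For the general case we use induction on $n$. Form the cosimplification by contracting all coloops and all but one element of each series class. It has the same nullity. Its circuits become those of the original matroid when each element is replaced by its series class.

If the cosimplification is graphic or cographic, so is the original matroid. If it is $R_{10}$, then $m=5$ and every circuit has size at most $5n/m$. In these three cases the claim follows from the bounds just given, because $m+2\le3m$.

Otherwise, take the partition $(E_1,E_2)$ of the cosimplification given by Seymour's theorem. Both parts are dependent. Indeed, if $E_1$ were independent, its rank in the dual matroid would be $\operatorname{rk}E_1+\operatorname{rk}E_2-\operatorname{rk}E\le j$. The dual is simple and binary, so this would force $|E_1|\le2^j-1$.

The two parts thus have nullities $m_1,m_2\ge1$ with $m_1+m_2\ge m-2$. Expanding the series classes gives two disjoint proper restrictions of the original matroid with these nullities. If $g$ is the size of a smallest circuit, induction gives
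$$g(m+2)\le g(m_1+2)+g(m_2+2)\le15(1+\ln n_0)\,n.\qquad◇$$

*Proof of Theorem 3.* The matrix $\tilde A$ of all rows $a_i^{\mathsf T}$, including the bounds on the factors, is totally unimodular. Hence $P=Q$.

Let $\mu$ be optimal, with mean $q$ and covariance $\Sigma$. The mean slacks $s_i:=b_i-a_i^{\mathsf T}q$ are positive because $\Sigma\succ0$. Choose a basis $B$ of the rows greedily, in nondecreasing order of $s_i$. Then $\det\tilde A_B=\pm1$, and every $a_i$ is a linear combination of rows $a_j$ with $j\in B$ and $s_j\le s_i$. We compare both $\operatorname{vol}(P)$ and $D$ with $\prod_{j\in B}s_j$.

**Lemma 5.** $\operatorname{vol}(P)\ge4^{-d}\prod_{j\in B}s_j$.

*Proof.* We use dyadic rounding, in the style of Lovász, Spencer and Vesztergombi [13]. The matrix $H:=\tilde A\tilde A_B^{-1}$ is totally unimodular. Let
$$Z:=\{y\in\mathbb R^B:|(Hy)_i|\le s_i\text{ for all }i\}.$$
Then $q+\tilde A_B^{-1}Z\subseteq P$, so $\operatorname{vol}(P)\ge\operatorname{vol}(Z)$.

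Let $\sigma_i$ be the power of two with $s_i/4<\sigma_i\le s_i/2$. By the choice of $B$, row $i$ of $H$ is supported on coordinates $j$ with $\sigma_j\le\sigma_i$.

For any totally unimodular $H'$ and any real vector $y$, the system
$$\lfloor H'y\rfloor\le H'z\le\lceil H'y\rceil,\qquad\lfloor y\rfloor\le z\le\lceil y\rceil$$
has an integer solution $z$. After scaling, this lets us round any chosen coordinates of $y$ to multiples of $\sigma$, while changing each entry of $Hy$ by at most $\sigma$.

Start from an arbitrary $y\in\mathbb R^B$. For each distinct value $\sigma$ among the $\sigma_j$, $j\in B$, in increasing order, round the coordinates with $\sigma_j\ge\sigma$ in this way. The final point lies in the lattice $\Lambda:=\prod_{j\in B}\sigma_j\mathbb Z$. Entry $i$ of $Hy$ changes only in rounds with $\sigma\le\sigma_i$, so it changes in total by at most $2\sigma_i\le s_i$.

Thus $Z+\Lambda=\mathbb R^B$, and $\operatorname{vol}(Z)\ge\prod_{j\in B}\sigma_j\ge4^{-d}\prod_{j\in B}s_j$. ◇

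**Lemma 6.** $D\le\big(2e^2K^2(L-1)\big)^d\prod_{j\in B}s_j$.

*Proof.* Let $B_d:=B$. For $m=d,d-1,\dots,1$, consider the $d+m$ vectors $e_1,\dots,e_d$ and $a_i$, $i\in B_m$. They form a regular matroid of nullity $m$. If $A$ is a network matrix, this matroid is cographic: the columns of $[I\ \ A^{\mathsf T}]$ represent the dual of a graphic matroid, and the bounds on the factors add only parallel elements.

By Lemma 4 with $n_0=2d$, there is a circuit of size at most $2Kd/m$. By total unimodularity, its linear dependency has coefficients $\pm1$. We write it as
$$c_m:=\sum_{i\in I}\pm a_i=\sum_{j\in J}\pm e_j,\qquad\emptyset\ne I\subseteq B_m,\qquad|I|+|J|\le\frac{2Kd}m.$$
Let $i(m)\in I$ have the largest $s_i$, and set $B_{m-1}:=B_m\setminus\{i(m)\}$.

Let $X:=c_m^{\mathsf T}(x-q)$ with $x\sim\mu$. The second expression for $c_m$ gives $|X|\le|J|(L-1)$. A nonnegative random variable with mean $s_i$ has mean absolute deviation at most $2s_i$, so the first expression gives $\mathbb E|X|\le2|I|s_{i(m)}$. Therefore
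$$c_m^{\mathsf T}\Sigma c_m=\mathbb EX^2\le2|I||J|(L-1)s_{i(m)}\le2K^2(L-1)\Big(\frac dm\Big)^2s_{i(m)}.$$

Each $c_m$ is $\pm a_{i(m)}$ plus a combination of $a_{i(1)},\dots,a_{i(m-1)}$. Hence $\det(c_1,\dots,c_d)=\pm1$, and Hadamard's inequality gives $D\le\prod_mc_m^{\mathsf T}\Sigma c_m$. Since $d^d/d!\le e^d$, the lemma follows. ◇

Lemmas 5 and 6 give the stated bound on $D$. The efficiency bound follows from Theorem 2 and Lemma 1, exactly as in the proof of Corollary 1. □

### 3.4. Hardness of the pricing problem.

The following reduction uses the collision value of a projection game, as in [4].

**Proposition 1.** *For every constant $\rho$, it is NP-hard to approximate (Sub) within a factor $1/\rho$. This holds even for the first-order model with $L=2$ and constraints $\sum_{j\in J}x_j\le1$ on disjoint sets $J$.*

*Proof.* A projection game consists of a bipartite graph with edge set $E$ and a map $\pi_{uv}$ from left labels to right labels for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every $\theta>0$, it is NP-hard to distinguish games in which all edges can be satisfied from games in which at most a fraction $\theta$ can be [21].

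For each left vertex, introduce one binary factor for each label except a default label, and require the sum of these factors to be at most one. Experiments then correspond to labelings of the left side.

Let $\alpha_{v,c}(x)$ be the fraction of edges at the right vertex $v$ that project the chosen left label to $c$. This is an affine function of $x$. Hence
$$F(x):=\sum_v\frac{\deg v}{|E|}\sum_c\alpha_{v,c}(x)^2$$
equals $\mathbf p(x)^{\mathsf T}G\mathbf p(x)$ for some $G\succeq0$. If all edges can be satisfied, then $\max F=1$. In general $\sum_c\alpha_{v,c}^2\le\max_c\alpha_{v,c}$, so $\max F$ is at most the largest fraction of edges that can be satisfied. Taking $\theta<1/\rho$ finishes the proof. □

## 4. Higher-order models.

We place a simplex-lattice design, of the kind used for mixture experiments, on $\ell$ independent draws from the first-order measure.

Let $\kappa:=\lfloor N/\ell\rfloor$. Draw $x^1,\dots,x^\ell$ independently from $\mu$. Independently, draw $\alpha\in\mathbb Z_+^\ell$ with $\sum_i\alpha_i=\ell$, with the multinomial probability $\pi_\alpha:=\ell!/(\alpha!\,\ell^\ell)$, where $\alpha!:=\prod_i\alpha_i!$. Let $\xi$ be the distribution of
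$$\kappa\sum_{i=1}^\ell\alpha_ix^i+(N-\kappa\ell)\,x^1\ \in\ NP\cap\mathbb Z^d.\tag{4}$$
For fixed $\ell$, the support of $\xi$ can be listed in polynomial time.

*Proof of Theorem 4.* Every polynomial $f$ of degree at most $\ell$ can be written uniquely as
$$f(x)=T(z,\dots,z),\qquad z=(1,x/N),$$
where $T$ is a symmetric $\ell$-linear form on $\mathbb R^{d+1}$. These forms make up a space of dimension $n$. On this space, define the quadratic forms
$$\Phi_{\xi'}(T):=\mathbb E_{\xi'}f(x)^2,\qquad\Psi(T):=\mathbb E\,T(z^1,\dots,z^\ell)^2.$$
Here $\xi'$ is any measure on $NP\cap\mathbb Z^d$, and $z^i:=(1,x^i)$ with the $x^i$ drawn independently from $\mu$.

**Lemma 7.** *Let $C:=(2\ell^2)^\ell/\ell!$. Then $\Psi\le C^2\,\Phi_\xi$.*

*Proof.* Fix $z^1,\dots,z^\ell$. For $t\in\mathbb R^\ell$, let $F(t)$ be the value of $T$ when all its arguments equal $\sum_it_iz^i$. This is a form of degree $\ell$ in $t$, and its coefficient of $t_1\cdots t_\ell$ is $\ell!\,T(z^1,\dots,z^\ell)$.

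Let $\sigma:=\kappa\ell/N\in(1/2,1]$ and $t^\alpha:=\sigma\alpha/\ell+(1-\sigma)e_1$. Then $F(t^\alpha)$ is the value of $f$ at the point (4). Write $|t|:=\sum_it_i$ and $u(t):=\big(t-(1-\sigma)|t|e_1\big)/\sigma$, so that $u(t^\alpha)=\alpha/\ell$. Define
$$\mathcal L_\alpha(t):=\frac1{\alpha!}\prod_{i=1}^\ell\prod_{j=0}^{\alpha_i-1}\big(\ell\,u_i(t)-j|t|\big).$$
We have $\mathcal L_\alpha(t^{\alpha'})=\prod_i\binom{\alpha'_i}{\alpha_i}$, which is $1$ if $\alpha'=\alpha$ and $0$ otherwise. The number of indices $\alpha$ equals the dimension of the space of forms of degree $\ell$ in $\ell$ variables. Hence $F=\sum_\alpha F(t^\alpha)\mathcal L_\alpha$.

Each of the $\ell$ linear factors of $\mathcal L_\alpha$ has coefficients of absolute value at most $2\ell$. So the coefficient of $t_1\cdots t_\ell$ in $\mathcal L_\alpha$ has absolute value at most $\ell!\,(2\ell)^\ell/\alpha!$. Comparing coefficients gives
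$$|T(z^1,\dots,z^\ell)|\le C\sum_\alpha\pi_\alpha|F(t^\alpha)|.$$
Square this inequality, apply Jensen's inequality, and take expectations. ◇

Let $M$ and $M^*$ be the first-order information matrices of $\mu$ and of an optimal measure on $\mathcal Y$. Change coordinates in $\mathbb R^{d+1}$ so that $M^*=I$ and $M$ is diagonal. In these coordinates, (2) says that every $z\in\{1\}\times P$ has squared Euclidean norm at most $d+1$. In particular $\operatorname{tr}M\le d+1$. Also $\det M=\eta^{d+1}$.

Give the forms $T$ the Frobenius inner product. For every $\xi'$,
$$\operatorname{tr}\Phi_{\xi'}=\mathbb E_{\xi'}(z^{\mathsf T}z)^\ell\le(d+1)^\ell\le\ell!\,n.\tag{5}$$
The eigenvalues of $\Psi$ are the $n$ monomials of degree $\ell$ in the diagonal entries of $M$. Hence
$$\operatorname{tr}\Psi\le(\operatorname{tr}M)^\ell\le\ell!\,n,\qquad\det\Psi=(\det M)^{\ell n/(d+1)}=\eta^{\ell n}.\tag{6}$$

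Let $U$ be the $p$-dimensional subspace corresponding to the chosen model. By (5) and the arithmetic–geometric mean inequality,
$$\det(\Phi_{\xi'}|_U)\le(\ell!\,n/p)^p.$$
By Cauchy interlacing, $\det(\Psi|_U)$ is at least the product of the $p$ smallest eigenvalues of $\Psi$. By (6), the other $n-p$ eigenvalues have product at most $\big(\ell!\,n/(n-p)\big)^{n-p}$, read as $1$ if $p=n$. Together with Lemma 7, this gives
$$\frac{\det(\Phi_\xi|_U)}{\det(\Phi_{\xi'}|_U)}\ \ge\ C^{-2p}\,\frac{\eta^{\ell n}}{(\ell!)^n}\Big(\frac pn\Big)^p\Big(\frac{n-p}n\Big)^{n-p}\ \ge\ \Big(\frac{\eta^\ell}{2C^2\ell!}\Big)^n=(c_\ell\,\eta^\ell)^n.$$
The second inequality uses $C\ge1$ and $(p/n)^p(1-p/n)^{n-p}\ge2^{-n}$.

The ratio on the left does not depend on the basis of $U$. It therefore equals the ratio of the information determinants of $\xi$ and $\xi'$ in the monomial basis. Taking $\xi'$ optimal and extracting the $p$-th root proves the theorem. □

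*Proof of Corollary 2.* Run Algorithm 1 on the two-level instance. By the proofs of Corollary 1 and Theorem 3, the resulting measure has first-order efficiency $\Omega(1)$ in the first case and $\Omega(1/\log^2d)$ in the second. Since the polytope is integral, the stated set of experiments is $NP\cap\mathbb Z^d$ with $N=L-1\ge\ell$. Apply Theorem 4 and then Lemma 1. □

## 5. Conclusion.

For integral side constraints with small slack range, and for totally unimodular ones with few levels, the volume of the design region determines the first-order D-optimal value up to a constant or polylogarithmic factor per dimension. A design meeting the volume bound can be found by linear optimization alone. On $0/1$ regions with enough levels, the same design yields guarantees for full models of every fixed order.

These are worst-case results with small constants, and we have not tested the algorithm numerically. Its output can serve as the starting point for the local search of [19], which can only improve it.

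Several questions remain. We do not know whether the factor $\log^2d$ in Theorem 3 is necessary, or whether the dependence on $L$ can be avoided for general right-hand sides. Corollary 2 does not cover interaction models with only two levels, or sparse partial models. It would also be interesting to derandomize Algorithm 2.
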